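\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[hmargin=1.2in,vmargin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\seeapp}[1]{\noindent\textit{Proof:} See Appendix~\ref{#1} $\blacksquare$\medskip}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{\bf How far is infinity?\\ The number of components needed to reproduce a power-law prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Infinite mixture models are routinely replaced by finite ones. We determine how many components this takes, with the exact constant, for priors whose weights obey a power law of index $\sigma\in(0,1)$ with a polynomially small remainder. The Pitman--Yor and normalized generalized gamma processes with discount $\sigma$ are of this kind. Suppose that $n$ latent parameters drawn from such a prior form $K_n$ clusters. A finite prior can reproduce their joint law, with vanishing total variation error, using
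$$\{1+o(1)\}\,\Gamma(1-\sigma)\,K_n\left(\tfrac14\log K_n\right)^{\sigma}$$
components, and no finite prior can do so with fewer. This number is of order $(n\log n)^\sigma$, whereas the usual truncation bounds ask for more than $n^{\sigma/(1-\sigma)}$. We also find the limit of the smallest error for a given budget of components. For homogeneous normalized random measures with such a power-law L\'evy tail, this limit is attained by normalizing independent jumps whose common law comes from Gaussian quadrature. The upper bounds pass to the observed data for every kernel. The lower bounds concern the latent sample.
\end{abstract}

\section{Introduction}

A mixture model describes a population as a collection of homogeneous groups. Given a kernel $f(y\mid\theta)$, $\theta\in\Theta\subset\mathbb R^d$, the observations have density
\begin{equation}\label{eq:mix}
 \int_\Theta f(y\mid\theta)P(d\theta),\qquad P=\sum_{i=1}^{M}w_i\delta_{\tau_i},\qquad 1\le M\le\infty .
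\end{equation}
Two counts are attached to this model. One is the number $M$ of \emph{components}. The other is the number $K_n$ of \emph{clusters}, that is, of components used by a sample of size $n$ \citep{nobile,miller}. \cite{AD} make this distinction the basis of a common treatment of finite and infinite mixtures. They construct the weights by normalizing $M$ independent jumps with an arbitrary law $h$. The resulting Normalized Independent Finite Point Process (Norm-IFPP) has a partition law, a posterior and samplers that parallel those of the normalized random measures of \cite{RLP} and \cite{JLP}. Their title asks whether infinity is really far away.

This question has a quantitative meaning. A sample of size $n$ uses only finitely many components, so a finite prior with enough of them should be able to imitate an infinite one. How many are enough? Must most of them stay empty? Is anything lost by insisting on independent jumps?

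The standard way to make a prior finite is to delete its small weights \citep{MT,IJ,ABG,ADP,campbell}. The error on $n$ observations is then bounded by $n$ times the deleted mass. For the Dirichlet process this works well. The situation is different for the Pitman--Yor process \citep{PY} and the normalized generalized gamma process \citep{LMP}, under which $K_n$ grows like $n^\sigma$. The mass outside the $m$ largest atoms is of order $m^{1-1/\sigma}$, and the bound is small only if $m\gg n^{\sigma/(1-\sigma)}$. For $\sigma=3/4$, it asks for more than $n^3$ components to generate about $n^{3/4}$ clusters.

A second approach uses a fixed number of exchangeable weights \citep{LPR,LMC,nguyen}. These constructions converge to the infinite prior as the number of components grows, but they do not tell us how few components could have been used. Exact augmentation schemes such as that of \cite{mena} draw a separate truncation level for each observation, and so do not give a finite mixture in the sense of \eqref{eq:mix}.

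\subsection{Contribution of this work}

We solve the problem for priors whose weights follow a power law of index $\sigma\in(0,1)$ with a polynomially small remainder (Definition~\ref{def:reg}). The error is the total variation distance between the laws of the $n$ latent parameters, and every finitely supported random probability measure is allowed to compete. The number of components that is necessary and sufficient is, to first order,
\begin{equation}\label{eq:Mstar}
 M_n^\star=\Gamma(1-\sigma)\,K_n\left(\tfrac14\log K_n\right)^\sigma .
\end{equation}
Thus almost all components must be empty, but only by a logarithmic margin. We also obtain the limiting error of the best prior with about $t(n\log n)^\sigma$ components. If the target is a homogeneous normalized random measure whose L\'evy tail obeys such a power law, an explicit Norm-IFPP with fixed $M$ attains this limit. Keeping the same number of largest weights gives instead an error that tends to one.

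The construction replaces the small jumps by a Gaussian quadrature rule, and the lower bound uses the orthogonal polynomial of the same rule. Both ideas have a history. Moment bounds for the number of classes in a population go back to \cite{harris} and \cite{chao}, and \cite{ML} study the full hierarchy of such bounds. \cite{KOT} replace the small jumps of a L\'evy process by moment-matching atoms in order to simulate differential equations. Our methods are closest to those used for unseen species. \cite{VV} combine moment matching with a central limit theorem for cluster-size counts to build indistinguishable populations. \cite{WY} estimate the support size with Chebyshev polynomials, and \cite{PW} obtain sharp exponents by complex analysis. \cite{OSW} show that a sample of size $n$ can be extrapolated to size of order $n\log n$, which suggests the order of \eqref{eq:Mstar}. What is new here is the solution of the approximation problem, with constants that agree on both sides, and the optimality of independent jumps.

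Section~\ref{sec:models} sets up the problem and Section~\ref{sec:gauss} develops the quadrature rule. Section~\ref{sec:main} contains the main theorems, and Section~\ref{sec:ifpp} treats the Norm-IFPP. Examples are given in Section~\ref{sec:ex}, and Section~\ref{sec:concl} concludes. Proofs are in the Appendix.

\section{Finite and Infinite Mixture Models}\label{sec:models}

In hierarchical form, model \eqref{eq:mix} draws $\theta_1,\dots,\theta_n$ independently from $P$, and then $Y_i$ from $f(\cdot\mid\theta_i)$. For two random probability measures $P$ and $Q$ let
$$d_n(P,Q)=\TV\bigl\{\LL_P(\theta_1,\dots,\theta_n),\ \LL_Q(\theta_1,\dots,\theta_n)\bigr\},$$
where $\TV$ is the largest difference between the probabilities of an event. Whatever the kernel, the marginal laws of $(Y_1,\dots,Y_n)$ are within $d_n(P,Q)$ of each other. The two posterior laws of $(\theta_1,\dots,\theta_n)$ are within $2d_n(P,Q)$ on average over data from either model.

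The target $P=\sum_{i\ge1}w_i\delta_{\tau_i}$ is a species sampling prior. Its weights sum to one, and the $\tau_i$ are drawn independently of each other and of the weights from a non-atomic law $P_0$. Ties among the $\theta_i$ define a partition of $\{1,\dots,n\}$. The distance $d_n$ is always at least the distance between the laws of this partition, with equality for two species sampling priors that share $P_0$. We identify a deterministic weight sequence $w$ with its species sampling prior, and write $M(w)$ for its number of positive entries. The quantity of interest is
\begin{equation}\label{eq:D}
 D_n(m)=\inf\bigl\{d_n(P,Q):\ Q\text{ is almost surely supported on at most }m\text{ points}\bigr\}.
\end{equation}

\begin{definition}\label{def:reg}
Let $0<\sigma<1$. A weight sequence $w$ is {\bf $\sigma$-regular} with diversity $Z\in(0,\infty)$ if, for some $\delta>0$,
$$\#\{i:w_i>s\}=\frac{Z}{\Gamma(1-\sigma)}\,s^{-\sigma}\{1+O(s^\delta)\},\qquad s\downarrow0 .$$
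A species sampling prior is $\sigma$-regular if its weights are almost surely so. In that case $Z$, $\delta$ and the implied constant may be random.
\end{definition}

Under this condition $K_n/n^\sigma\to Z$ almost surely \citep{karlin,GHP}. Put
$$c_\sigma(b)=\Gamma(1-\sigma)(b/4)^\sigma,\qquad c_\sigma=c_\sigma(\sigma).$$
Then, almost surely,
\begin{equation}\label{eq:Mlim}
 M_n^\star\sim c_\sigma Z\,(n\log n)^\sigma .
\end{equation}

\section{Gauss Rules for Jump Intensities}\label{sec:gauss}

Let $\mu$ be a measure on $(0,\eta]$ with infinite support and $\int s\,\mu(ds)<\infty$. It may be a L\'evy intensity restricted to small jumps, or the counting measure of a sequence of small weights. Take the $N$-point Gauss quadrature rule of the finite measure $s\,\mu(ds)$ \citep[Section 3.4]{szego} and divide it by $s$. This gives a finite measure
$$\mu_N=\sum_{l=1}^N\omega_l\delta_{s_l},\qquad \omega_l>0,\quad 0<s_l<\eta,$$
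such that
\begin{equation}\label{eq:exact}
 \int f\,d\mu_N=\int f\,d\mu\quad\text{for all polynomials $f$ of degree at most $2N$ with } f(0)=0 .
\end{equation}
We call $\mu_N$ the \emph{Gauss rule} of $\mu$. It prescribes $\omega_l$ components of size $s_l$, so its total mass $|\mu_N|$ is the number of components that it uses.

\begin{proposition}\label{prop:mass}
\begin{enumerate}
\item[(a)] $|\mu_N|$ is the maximum of $(\int f\,d\mu)^2/\int f^2d\mu$ over non-zero polynomials $f$ of degree at most $N$ with $f(0)=0$.
\item[(b)] For $\mu^0(ds)=\sigma s^{-1-\sigma}ds$ on $(0,1]$,
$$|\mu^0_N|=\prod_{j=1}^N\Bigl(\frac{j}{j-\sigma}\Bigr)^2-1\ \sim\ \Gamma(1-\sigma)^2N^{2\sigma}.$$
\item[(c)] Suppose that, for some $c>0$,
\begin{equation}\label{eq:close}
 \bigl|\mu((s,\eta])-c(s^{-\sigma}-\eta^{-\sigma})\bigr|\le\epsilon\,c\,s^{-\sigma},\qquad 0<s\le\eta .
\end{equation}
If $N\to\infty$ and $\epsilon N^4\to0$, then $|\mu_N|\sim c\,\Gamma(1-\sigma)^2(N^2/\eta)^\sigma$, uniformly in $\mu$, $c$ and $\eta$.
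\end{enumerate}
\end{proposition}
\seeapp{app:mass}

Part (a) is the classical moment bound mentioned in the Introduction. The next result measures the effect of the Gauss rule on the expected number of clusters of each size. Write $\pi_j(x)=\e^{-x}x^j/j!$ and
\begin{equation}\label{eq:E}
 E_N(y)=\inf_{r>0}\ \frac{4}{1-\e^{-r}}\exp\{y(\cosh r-1)-2Nr\}.
\end{equation}

\begin{proposition}\label{prop:err}
For $u>0$ let $\Delta_j(u)=\int\pi_j(us)\,(\mu-\mu_N)(ds)$. Then
$$\sum_{j\ge1}|\Delta_j(u)|\le u\,E_N(u\eta)\int s\,\mu(ds).$$
\end{proposition}
\seeapp{app:err}

These propositions explain the constant in \eqref{eq:Mstar}. With $u\approx n$, the expected counts change by roughly $K_n\exp\{-2N^2/(n\eta)\}$. Their sampling fluctuations are of order $K_n^{1/2}$. The change is therefore hidden once $N^2/\eta$ exceeds $\frac14n\log K_n$, and at that point the Gauss rule uses about $M_n^\star$ components.

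\section{The Number of Components}\label{sec:main}

We first consider a deterministic budget of components.

\begin{theorem}\label{thm:profile}
Let $P$ be $\sigma$-regular with diversity $Z$, and let $m_n\sim t(n\log n)^\sigma$ with $0<t<\infty$. Then
$$\Prob(c_\sigma Z>t)\le\liminf_{n\to\infty} D_n(m_n)\le\limsup_{n\to\infty} D_n(m_n)\le\Prob(c_\sigma Z\ge t).$$
\end{theorem}
\seeapp{app:main}

The two sides agree unless $c_\sigma Z$ has an atom at $t$. For deterministic weights, such as $w_i\propto i^{-1/\sigma}$, the limiting error drops from one to zero at $t=c_\sigma Z$. By monotonicity, $D_n(m_n)\to0$ if $m_n/(n\log n)^\sigma\to\infty$, and $D_n(m_n)\to1$ if this ratio tends to zero.

When $M$ is random, the result becomes a relation between components and clusters in which the target appears only through $\sigma$.

\begin{theorem}\label{thm:random}
Let $P$ be $\sigma$-regular. For an almost surely finitely supported random probability measure $Q_n$, let $M$ be its number of atoms, and compute $M_n^\star$ from a sample of size $n$ from $Q_n$.
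\begin{enumerate}
\item[(a)] If $d_n(P,Q_n)\to0$, then $\Prob\{M\ge(1-\epsilon)M_n^\star\}\to1$ for every $\epsilon>0$.
\item[(b)] There are finite species sampling priors $Q_n$ such that $d_n(P,Q_n)\to0$ and $M/M_n^\star\to1$ in probability.
\end{enumerate}
\end{theorem}
\seeapp{app:main}

Both theorems follow from two statements about deterministic weights. The first gives a statistic that detects empty components.

\begin{proposition}\label{prop:lower}
Let $0<b<\sigma$. There are statistics $\widehat M_n$, computed from $\sigma$, $b$, the partition of $n$ observations and an independent Poisson variable, such that for every $\epsilon>0$:
\begin{enumerate}
\item[(a)] $\Prob_{w'}\{\widehat M_n>(1+\epsilon)M(w')+n^\sigma\}\to0$, uniformly over all finite weight vectors $w'$;
\item[(b)] $\Prob_w\{\widehat M_n\ge(1-\epsilon)c_\sigma(b)Z(n\log n)^\sigma\}\to1$ for every $\sigma$-regular $w$ with diversity $Z$.
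\end{enumerate}
\end{proposition}
\seeapp{app:lower}

The second shows that no statistic can detect more of them.

\begin{proposition}\label{prop:upper}
Let $b>\sigma$. There are measurable maps $w\mapsto w^{(n)}$ into finite weight vectors such that, for every $\sigma$-regular $w$ with diversity $Z$,
$$d_n(w,w^{(n)})\to0,\qquad M(w^{(n)})\sim c_\sigma(b)Z(n\log n)^\sigma .$$
\end{proposition}
\seeapp{app:upper}

There is also a frequentist consequence for the number of species. Call a possibly randomized function $B_n$ of the partition an \emph{$\alpha$-lower bound} if $\limsup_n\sup_{w'}\Prob_{w'}\{B_n>M(w')\}\le\alpha$, where $w'$ ranges over all finite weight vectors.

\begin{corollary}\label{cor:conf}
Let $w$ be $\sigma$-regular and $\epsilon>0$. Every $\alpha$-lower bound satisfies
$$\limsup_n\Prob_w\{B_n>(1+\epsilon)M_n^\star\}\le\alpha .$$
There is a $0$-lower bound, depending only on $\sigma$ and $\epsilon$, with $\Prob_w\{B_n\ge(1-\epsilon)M_n^\star\}\to1$.
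\end{corollary}
\seeapp{app:main}

\section{Optimality of the Norm-IFPP}\label{sec:ifpp}

A Norm-IFPP draws $M\ge1$, then independent jumps $S_1,\dots,S_M$ from a law $h$ on $(0,\infty)$, and normalizes them. \cite{AD} take $h$ to be a density, while our $h$ has atoms. The difference is immaterial: given $M$, partition probabilities are bounded continuous functions of the jumps, so $h$ can be smoothed with an arbitrarily small change in $d_n$.

Let $\nu$ be a measure on $(0,\infty)$ with infinite mass and $\int\min(1,s)\nu(ds)<\infty$. Let $P$ be the homogeneous normalized random measure whose jumps form a Poisson process with intensity $\nu$. Denote their sum by $T$, and let $U_n=\Gamma_n/T$ be the usual latent variable, with $\Gamma_n\sim\text{Gamma}(n,1)$ independent of $T$. For $\eta>0$ and $N\ge1$ define
\begin{equation}\label{eq:nutilde}
 \mu=\nu|_{(0,\eta]},\qquad \tilde\nu=\mu_N+\nu|_{(\eta,\infty)},\qquad \Lambda=|\tilde\nu|<\infty .
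\end{equation}
The following bound holds at every sample size and needs no power law.

\begin{theorem}\label{thm:finite}
Let $Q$ be the Norm-IFPP with $h=\tilde\nu/\Lambda$ and with $M$ distributed as a $\mathrm{Poisson}(\Lambda)$ variable conditioned to be positive. For all $n\ge1$ and $u>0$,
$$d_n(P,Q)\le\Prob(U_n>u)+u\,E_N(u\eta)\int_{(0,\eta]}s\,\nu(ds).$$
\end{theorem}
\seeapp{app:ifpp}

Now assume that, for some $\sigma\in(0,1)$ and $\beta,\delta>0$,
\begin{equation}\label{eq:levy}
 \nu((s,\infty))=\frac{\beta}{\Gamma(1-\sigma)}s^{-\sigma}\{1+O(s^\delta)\},\qquad s\downarrow0 .
\end{equation}
A unit-rate Poisson process has $x+O(x^{2/3})$ points in $[0,x]$ almost surely. Hence $P$ is $\sigma$-regular with $Z=\beta T^{-\sigma}$. The law of $Z$ has no atoms, because $\nu$ has infinite mass.

For a budget of $m$ components, take $\eta=(\log n)^2/n$, let $N$ be the largest integer in $\{1,\dots,n\}$ for which $\Lambda\le m$, and put
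\begin{equation}\label{eq:h}
 h_{n,m}=\frac1m\bigl\{\tilde\nu+(m-\Lambda)\,\delta_{n^{-3}}\bigr\}.
\end{equation}
If there is no such $N$, put $h_{n,m}=\delta_1$. The atom at $n^{-3}$ only fills the unused part of the budget.

\begin{theorem}\label{thm:iid}
Assume \eqref{eq:levy} and let $m_n\sim t(n\log n)^\sigma$ with $0<t<\infty$. Let $Q_n$ be the Norm-IFPP with exactly $m_n$ components and jump law $h_{n,m_n}$. Then
$$\lim_{n\to\infty}d_n(P,Q_n)=\lim_{n\to\infty}D_n(m_n)=\Prob(c_\sigma\beta T^{-\sigma}>t).$$
\end{theorem}
\seeapp{app:ifpp}

In the limit, therefore, no dependence among the weights or the locations can improve on independent jumps for these targets.

Under \eqref{eq:levy}, Theorem~\ref{thm:finite} is also informative for fixed $n$. Take $\eta=N^{-5/\delta}$ and $u=N/\eta$. By Proposition~\ref{prop:mass}(c), $\Lambda$ grows like a power of $N$. The choice $r=1$ in \eqref{eq:E} gives $E_N(u\eta)\le7\e^{-N}$. Markov's inequality gives $\Prob(U_n>u)\le2^n\E\,\e^{-uT/2}\le2^n\exp(-c'u^\sigma)$ for some $c'>0$ and large $u$. The error thus decays faster than every power of $\Lambda$.

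\section{Important Examples}\label{sec:ex}

\subsection{Generalized gamma process}
The intensity
\begin{equation}\label{eq:gg}
 \nu(ds)=\frac{\beta\sigma}{\Gamma(1-\sigma)}s^{-1-\sigma}\e^{-\lambda s}ds,\qquad 0<\sigma<1,\quad\lambda\ge0,
\end{equation}
satisfies \eqref{eq:levy}. It covers the normalized stable process ($\lambda=0$) and the normalized inverse Gaussian process ($\sigma=1/2$). The law \eqref{eq:h} consists of finitely many atoms and a truncated gamma-type density. Its Laplace transform and tilted versions, which the samplers of \cite{AD} require, involve only finite sums and incomplete gamma functions.

For $\sigma=1/2$ and $\lambda=0$, $Z$ is distributed as $\sqrt2\,|X|$ with $X$ standard normal. The best error with $t\sqrt{n\log n}$ components then converges to $\Prob(|X|>2t/\sqrt\pi)$.

\subsection{Pitman--Yor and Gibbs-type processes}
Consider the Pitman--Yor process with discount $\sigma\in(0,1)$ and strength $\vartheta>-\sigma$. The law of its ranked weights is absolutely continuous with respect to that of the normalized stable process \citep{PY}. It is therefore $\sigma$-regular, and Theorems~\ref{thm:profile} and~\ref{thm:random} apply.

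The same holds for every $\sigma$-stable Poisson--Kingman prior. Apart from the trivial partitions, these are the Gibbs-type priors with positive discount \citep{GP}. Indeed, condition the stable jumps on their sum and remove one size-biased jump. What remains is a family of stable jumps conditioned on a sum that has a density \citep{PPY}. It is thus regular after normalization, and restoring one atom preserves regularity.

For $\vartheta>0$, the Pitman--Yor process is obtained from \eqref{eq:gg} with $\lambda=1$ and $\beta\sim\text{Gamma}(\vartheta/\sigma,1)$ \citep[Proposition 21]{PY}. Apply Theorem~\ref{thm:iid} given $\beta$, and then use convexity of $\TV$ and bounded convergence. The optimal error of Theorem~\ref{thm:profile} is attained by a Norm-IFPP with fixed $M$ and a gamma hyperprior on one parameter of $h$.

\subsection{Dirichlet process}
This prior corresponds to $\sigma=0$ and is outside Definition~\ref{def:reg}, but known facts give its threshold. With total mass $\vartheta$, the first $m-1$ stick-breaking steps leave mass $\exp(-\Gamma_{m-1}/\vartheta)$. Merging this mass into one atom gives
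$$\Prob(K_n>m)\le D_n(m)\le\E\min\{1,n\exp(-\Gamma_{m-1}/\vartheta)\}.$$
Since $K_n\sim\vartheta\log n$, the threshold is $m\sim K_n$, which is \eqref{eq:Mstar} at $\sigma=0$.

\subsection{Truncation}
For $\sigma>0$, the gap between truncation and the Gauss rule is present in the actual errors as well as in the bounds.

\begin{proposition}\label{prop:trunc}
Let $P$ be $\sigma$-regular, and let $Q_n$ keep its $m_n$ largest weights and renormalize them. If $m_n/n^\sigma\to\infty$ and $m_n\le n^\sigma(\log n)^A$ for some $A>0$, then $d_n(P,Q_n)\to1$.
\end{proposition}
\seeapp{app:trunc}

\section{Conclusions}\label{sec:concl}

To reproduce the latent sample of a $\sigma$-regular prior, a finite mixture needs asymptotically $\Gamma(1-\sigma)(\frac14\log K_n)^\sigma$ components for each cluster. Under \eqref{eq:levy}, the freedom to choose the jump law in a Norm-IFPP is enough to reach the best possible limiting error for a given budget of this order.

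Three limitations should be kept in mind. First, the lower bounds concern the latent partition. A smooth kernel hides part of it, and fewer components may then reproduce the law of the data. Second, the upper bounds control the posterior on average over the data, and not for each data set. Third, the constant is asymptotic in $\log n$. At moderate sample sizes, Theorem~\ref{thm:finite} is the appropriate tool for choosing $N$ and $\eta$.

\appendix
\numberwithin{equation}{section}

\section{Appendix: Proofs}

We write $\|\cdot\|$ for the sum of the absolute values of the entries of a vector, a matrix or a signed measure on a countable set. The letter $C$ denotes a constant that does not depend on $n$ or $N$. Decreasing $\delta$ if necessary, we assume $\delta<\sigma/2$.

\subsection{Proof of Proposition \ref{prop:mass}}\label{app:mass}

\begin{proof}
(a) By \eqref{eq:exact}, both integrals can be taken with respect to $\mu_N$. The Cauchy--Schwarz inequality bounds the ratio by $|\mu_N|$. Equality holds for $f(s)=1-\prod_l(1-s/s_l)$, which equals one at every node.

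(b) Let $A_{ij}=\sigma/(i+j-\sigma)$ for $0\le i,j\le N$. Then $A_{00}=-1$, and every other entry is $\int s^{i+j}d\mu^0$. Let $A'$ be the block with $i,j\ge1$, and let $v=(A_{i0})_{i\ge1}$. Part (a) gives $|\mu_N^0|=v^\top(A')^{-1}v$. Cauchy's determinant formula is
$$\det\Bigl(\frac1{x_i+x_j}\Bigr)=\frac{\prod_{i<j}(x_i-x_j)^2}{\prod_{i,j}(x_i+x_j)}.$$
With $x_i=i-\sigma/2$, it evaluates the Schur complement as
$$-1-v^\top(A')^{-1}v=\frac{\det A}{\det A'}=-\prod_{j=1}^N\frac{j^2}{(j-\sigma)^2}.$$
Finally, $\prod_{j\le N}j/(j-\sigma)=\Gamma(1-\sigma)\Gamma(N+1)/\Gamma(N+1-\sigma)\sim\Gamma(1-\sigma)N^\sigma$.

(c) Rescaling the variable by $\eta$ and the measure by $c\eta^{-\sigma}$, we may assume $c=\eta=1$. If $f$ is a polynomial with $f(0)=0$, then $\int f\,d\mu=\int_0^1f'(s)\mu((s,1])ds$. So \eqref{eq:close} gives
\begin{equation}\label{eq:pert}
 \Bigl|\int f\,d\mu-\int f\,d\mu^0\Bigr|\le\frac{\epsilon}{1-\sigma}\sup_{[0,1]}|f'| .
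\end{equation}
If also $\deg f\le N$, expansion in Legendre polynomials and Markov's polynomial inequality give, respectively,
\begin{equation}\label{eq:nik}
 \sup_{[0,1]}f^2\le(N+1)^2\int_0^1f^2ds\le\frac{(N+1)^2}{\sigma}\int f^2d\mu^0,
 \qquad \sup_{[0,1]}|f'|\le2N^2\sup_{[0,1]}|f| .
\end{equation}
Normalize $f$ by $\int f^2d\mu^0=1$. Applying \eqref{eq:pert} to $f$ and to $f^2$, we find
$$\int f\,d\mu=\int f\,d\mu^0+O(\epsilon N^3),\qquad\int f^2d\mu=1+O(\epsilon N^4),$$
with constants depending only on $\sigma$. The claim follows from (a) and (b).
\end{proof}

\subsection{Proof of Proposition \ref{prop:err}}\label{app:err}

\begin{proof}
The map $x\mapsto\pi(x)=(\pi_j(x))_{j\ge0}$ is entire with values in $\ell^1$, and $\|\pi(x)\|=\exp(|x|-\re x)$. Put $y=u\eta$ and $x=y\sin^2(\zeta/2)$, where $\zeta=\zeta_1+i\zeta_2$. Then
\begin{equation}\label{eq:sin}
 |x|=y\{\sin^2(\zeta_1/2)+\sinh^2(\zeta_2/2)\},\qquad
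 |x|-\re x=2y\cos^2(\zeta_1/2)\sinh^2(\zeta_2/2).
\end{equation}
As a function of $\zeta$, $\pi(x)$ is even and $2\pi$-periodic. On the strip $|\zeta_2|\le r$ its norm is at most $\exp\{y(\cosh r-1)\}$. Shifting the contour in the formula for the Fourier coefficients gives
$$\pi\{y\sin^2(\zeta/2)\}=\sum_{k\ge0}v_k\cos k\zeta,\qquad\|v_k\|\le2\exp\{y(\cosh r-1)-kr\}.$$
Now $\cos k\zeta$ is a polynomial of degree $k$ in $s=\eta\sin^2(\zeta/2)$, bounded by one on $[0,\eta]$. The positive measures $s\,\mu(ds)$ and $s\,\mu_N(ds)$ have the same moments of orders $0,\dots,2N-1$. Therefore
$$\Bigl\|\int\pi(us)\,s\,(\mu-\mu_N)(ds)\Bigr\|\le2\int s\,d\mu\ \sum_{k\ge2N}\|v_k\|\le E_N(y)\int s\,d\mu .$$
Since $\pi_j(us)=us\,\pi_{j-1}(us)/j$, the result follows.
\end{proof}

\subsection{Poisson sampling and choice of parameters}

Let $(S_i)$ be a random finite or countable family of positive numbers with finite sum $T$. Given the family, let the \emph{counts} $C_i$ be independent Poisson variables with means $uS_i$. The \emph{profile at time $u$} is $\Phi=(\Phi_j)_{j\ge1}$, where $\Phi_j=\#\{i:C_i=j\}$.

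\begin{lemma}\label{lem:couple}
Let $P$ and $P'$ be the species sampling priors obtained by normalizing two such families, whose profiles at time $u$ are $\Phi$ and $\Phi'$. Suppose that the first family has sum $T>0$. The second may be empty, in which case $P'$ is given arbitrary weights. Then
$$d_n(P,P')\le\Prob(\Gamma_n>uT)+\TV\{\LL(\Phi),\LL(\Phi')\}.$$
\end{lemma}

\begin{proof}
Attach to atom $i$ a Poisson process of rate $S_i$. The labels of the first $n$ arrivals are a sample from the normalized weights, and the $n$th arrival occurs at time $\Gamma_n/T$. Given the profile, and if $\sum_jj\Phi_j\ge n$, the partition of the first $n$ arrivals is obtained by sampling without replacement from the arrivals up to time $u$. Its law depends only on the profile.

For a set $\mathcal A$ of partitions, let $k(\Phi)$ be this conditional probability of $\mathcal A$, and set $k(\Phi)=0$ if $\sum_jj\Phi_j<n$. Then
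$$\Prob_P(\mathcal A)\le\Prob(\Gamma_n>uT)+\E\,k(\Phi),\qquad\Prob_{P'}(\mathcal A)\ge\E\,k(\Phi').$$
Subtract and take the supremum over $\mathcal A$.
\end{proof}

From now on, for a given $b>0$,
\begin{equation}\label{eq:par}
 L=\log n,\qquad\eta=L^2/n,\qquad N=\bigl\lceil\tfrac12\sqrt b\,L^{3/2}\bigr\rceil,\qquad J=\lfloor L^3\rfloor .
\end{equation}
We record four consequences, valid whenever $u/n\to v\in(0,\infty)$. First,
\begin{equation}\label{eq:F1}
 \Gamma(1-\sigma)(N^2/\eta)^\sigma\sim c_\sigma(b)(nL)^\sigma .
\end{equation}
Second, the choice $r=2N/(u\eta)\asymp L^{-1/2}$ in \eqref{eq:E} gives
\begin{equation}\label{eq:F2}
 E_N(u\eta)\le n^{-b/(2v)+o(1)} .
\end{equation}
Third, $u\eta=O(L^2)$, so a Poisson tail bound gives, for large $n$ and all $s\le\eta$,
\begin{equation}\label{eq:F3}
 \sum_{j>J}\pi_j(us)\le us\sum_{j\ge J}\pi_j(u\eta)\le us\,\e^{-J}.
\end{equation}
Fourth, suppose that a measure $\rho$ satisfies $\rho((s,\infty))=cs^{-\sigma}\{1+O(s^\delta)\}$. Then its restriction to $(0,\eta]$ satisfies \eqref{eq:close} with $\epsilon=O(\eta^\delta)$. Moreover, let $I_j=(j/u,(j+1)/u]$. Subtraction of tails and Stirling's formula give, for large $n$ and $1\le j\le J$,
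\begin{equation}\label{eq:F4}
 \rho(I_j)\ge n^\sigma L^{-6},\qquad\inf_{s\in I_j}\pi_j(us)\ge C^{-1}J^{-1/2}.
\end{equation}

\subsection{Proof of Proposition \ref{prop:lower}}\label{app:lower}

\begin{proof}
Let $u=n-n^{2/3}$ and $y=u\eta$. Use the first $\mathcal N$ observations, where $\mathcal N$ is an independent Poisson variable with mean $u$. The counts $C_i$ are then independent Poisson variables with means $uw_i$. If $\mathcal N>n$, set $\widehat M_n=0$. This event has probability $o(1)$ regardless of the weights, so we may ignore it.

\emph{The statistic.} Let $R(z)=\prod_l(1-z/z_l)$, where $z_1,\dots,z_N$ are the nodes of $\mu_N^0$. By \eqref{eq:exact},
\begin{equation}\label{eq:R}
 \int(1-R^2)\,d\mu^0=\int(1-R)^2d\mu^0=|\mu_N^0| .
\end{equation}
Applying \eqref{eq:nik} to $1-R$ gives $\sup_{[0,1]}|R|\le CN^2$. Since $R\{\sin^2(\zeta/2)\}$ is a trigonometric polynomial of degree $N$, the maximum principle yields
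\begin{equation}\label{eq:Rgrowth}
 |R\{\sin^2(\zeta/2)\}|\le CN^2\e^{N|\zeta_2|},\qquad\zeta\in\mathbb C .
\end{equation}
Choose $\gamma\in(0,1)$ and $b'$ such that $b/(1-\gamma)^2<b'<\sigma$. Define
$$H(x)=\e^{-\gamma x}R(x/y)^2,\qquad\e^xH(x)=\sum_{j\ge0}a_j\frac{x^j}{j!},\qquad\widehat M_n=\sum_{j\ge1}(1-a_j)\Phi_j .$$
As $a_0=1$, we have $\widehat M_n=\sum_i(1-a_{C_i})$.

\emph{The coefficients.} Let $j\ge1$. Cauchy's estimate on $|x|=j$ and the bound $j!\le\e\sqrt j\,(j/\e)^j$ give
$$|a_j|\le\e\sqrt j\ \max_{|x|=j}\ \exp\{-(1-\gamma)(|x|-\re x)-\gamma|x|\}\,|R(x/y)|^2 .$$
Half of the term $\gamma|x|$ absorbs the factor $\sqrt j$. Write $x=y\sin^2(\zeta/2)$ and use \eqref{eq:sin}, \eqref{eq:Rgrowth} and $\sinh^2(\zeta_2/2)\ge\zeta_2^2/4$. This gives $|a_j|\le CN^4\exp\{\sup_\zeta\mathcal E(\zeta)\}$, where
$$\mathcal E(\zeta)=2N|\zeta_2|-\tfrac12(1-\gamma)y\zeta_2^2\cos^2(\zeta_1/2)-\tfrac12\gamma y\bigl\{\sin^2(\zeta_1/2)+\tfrac14\zeta_2^2\bigr\}.$$
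If $\sin^2(\zeta_1/2)\le\gamma$, then
$$\mathcal E(\zeta)\le2N|\zeta_2|-\tfrac12(1-\gamma)^2y\zeta_2^2\le\frac{2N^2}{(1-\gamma)^2y}\sim\frac{bL}{2(1-\gamma)^2}.$$
Otherwise $\mathcal E(\zeta)\le8N^2/(\gamma y)-\gamma^2y/2$. This is negative for large $n$, because $N^2/y\asymp L$ and $y\sim L^2$. Hence $\sup_j(1-a_j)^2\le n^{b'}$ for large $n$. It follows that, for any weights,
\begin{equation}\label{eq:mv}
 \E\widehat M_n=\sum_i\{1-H(uw_i)\},\qquad\Var\widehat M_n\le n^{b'}\sum_i(1-\e^{-uw_i}).
\end{equation}

\emph{Part (a).} Suppose that there are $M$ atoms. Since $H\ge0$ on the real line, the mean is at most $M$. The variance is at most $n^{b'}M$. By Chebyshev's inequality, the probability in (a) is at most
$$\frac{n^{b'}M}{(\epsilon M+n^\sigma)^2}\le\frac{n^{b'-\sigma}}{4\epsilon},$$
which tends to zero and does not depend on the weights.

\emph{Part (b).} For $z>1$, take $\zeta_1=\pi$ in \eqref{eq:Rgrowth} to obtain $|R(z)|\le CN^2(4z)^N$. Since $N=o(y)$, for large $n$ we have
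$$H(yz)\le CN^4\exp\{2N\log(4z)-\gamma yz\}\le1\qquad\text{for all }z>1 .$$
Thus the weights above $\eta$ contribute non-negative terms to the mean. For the others, $1-H(uw_i)\ge1-R(w_i/\eta)^2$. Put $c=Z/\Gamma(1-\sigma)$. The derivative of $1-R^2$ is $O(N^6)$ on $[0,1]$, so \eqref{eq:pert}, \eqref{eq:R} and \eqref{eq:F1} give
$$\E\widehat M_n\ge c\eta^{-\sigma}\bigl\{|\mu_N^0|-O(\eta^\delta N^6)\bigr\}\sim c_\sigma(b)Z(nL)^\sigma .$$
The variance in \eqref{eq:mv} is $O(n^{b'+\sigma})=o(n^{2\sigma})$. Chebyshev's inequality completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:upper}}\label{app:upper}

\begin{proof}
Fix a $\sigma$-regular $w$, put $c=Z/\Gamma(1-\sigma)$, and let
$$u=n+n^{2/3},\qquad B=\lfloor n^\sigma L^{-13}\rfloor,\qquad G=\lfloor n^{\sigma/4}\rfloor .$$

\emph{Step 1: construction.} For each $j\le J$, \emph{reserve} the $3B$ largest weights in $I_j$. By \eqref{eq:F4}, this is possible for large $n$. Keep the reserved weights and all weights above $\eta$. List the remaining weights in decreasing order and deal them in rotation into $G$ groups. Let $\mu^g$ be the counting measure of group $g$. If its Gauss rule is $\mu_N^g=\sum_l\omega_l\delta_{s_l}$, replace the group by $\lfloor\omega_l\rfloor$ atoms of size $s_l$, for $l=1,\dots,N$. Normalize the resulting finite family to obtain $w^{(n)}$. Whenever these operations cannot be carried out, let $w^{(n)}$ be a single atom. All the operations are measurable in $w$.

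The numbers $\mu^g((s,\eta])$ differ from their average over $g$ by at most one. Hence each $\mu^g$ satisfies \eqref{eq:close} with $c/G$ in place of $c$ and
$$\epsilon=O(\eta^\delta)+O\{(3BJ+G)\eta^\sigma\}=O(L^{-8}).$$
Since $N^4=O(L^6)$, Proposition~\ref{prop:mass}(c) applies uniformly in $g$. Rounding removes at most $GN$ atoms, and $O(n^\sigma)$ atoms are kept. By \eqref{eq:F1}, $M(w^{(n)})\sim c_\sigma(b)Z(nL)^\sigma$.

We have $\Prob(\Gamma_n>u)\to0$. By Lemma~\ref{lem:couple}, it remains to compare the profiles at time $u$ of the original family and of the modified family before normalization.

\emph{Step 2: moments of the groups.} Put $W=n^\sigma L^3/G$. For large $n$, \eqref{eq:close} gives $u\int s\,d\mu^g\le W$, and the same bound holds for the replacement of the group. By \eqref{eq:F3}, the probability that any atom of any group, original or replaced, has a count above $J$ is at most $2GW\e^{-J}=o(1)$. We may therefore discard such counts.

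Let $X_g,X_g'\in\mathbb Z^J$ be the first $J$ coordinates of the profile of group $g$ before and after replacement, all taken independent. With $p(s)=(\pi_j(us))_{1\le j\le J}$, the mean of $X_g$ is $\int p\,d\mu^g$ and its covariance matrix is $\int\{\mathrm{diag}(p)-pp^\top\}d\mu^g$. Also,
$$\pi_j(x)\pi_k(x)=\binom{j+k}{j}2^{-j-k}\pi_{j+k}(2x).$$
Apply Proposition~\ref{prop:err} at $u$ and at $2u$, and recall that rounding removes mass at most $N$. In the norm $\|\cdot\|$, the means of $X_g$ and $X_g'$ differ by at most $\alpha_1$, and their covariance matrices by at most $\alpha_2$, where
$$\alpha_1=WE_N(u\eta)+N,\qquad\alpha_2=\alpha_1+WE_N(2u\eta)+N .$$
Each coordinate of $X_g$ or $X_g'$ is a sum of independent indicators with total mean at most $W$. Its fourth central moment is thus at most $3W^2+W$. By Minkowski's inequality,
\begin{equation}\label{eq:third}
 \E\|X_g-\E X_g\|^3+\E\|X_g'-\E X_g'\|^3\le CJ^3W^{3/2}.
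\end{equation}

\emph{Step 3: smoothing by the reserved atoms.} Split the reserved atoms into three sets, each with $B$ atoms in every $I_j$. Let $V$ be the profile of one set. Write $e_j$ for the $j$th unit vector, with $e_0=0$.

Fix $1\le j\le J$. Call an atom of this set \emph{active} if its weight lies in $I_j$ and its count is $j-1$ or $j$. Condition on which atoms are active and on the counts of all other atoms, and let $\ell$ be the number of active atoms. Then $V$ is a fixed vector plus $\xi(e_j-e_{j-1})$, where $\xi$ is a sum of $\ell$ independent indicators. Their success probabilities $uw_i/(uw_i+j)$ lie in $[1/2,2/3]$. The law of such a sum is unimodal, with largest probability at most $C(1+\ell)^{-1/2}$. Hence
$$\|\LL(\xi+1)-\LL(\xi)\|\le C(1+\ell)^{-1/2}.$$
By \eqref{eq:F4}, $\ell$ stochastically dominates a binomial variable with $B$ trials and success probability $C^{-1}J^{-1/2}$. This gives $\E(1+\ell)^{-1}\le CJ^{1/2}/B$. Average over the conditioning, and write $e_j=\sum_{k\le j}(e_k-e_{k-1})$, to obtain
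$$\|\LL(V+e_j)-\LL(V)\|\le\kappa:=CJ^{5/4}B^{-1/2}=n^{-\sigma/2+o(1)},\qquad j\le J .$$

Let $Y$ be the full profile of all kept atoms, and let $\mathcal A$ be any set of profiles. For $x\in\mathbb Z^J$, extended by zeros, put $\chi(x)=\Prob(Y+x\in\mathcal A)$. Write $\nabla_j\chi(x)=\chi(x+e_j)-\chi(x)$. The law of $Y$ has three convolution factors that each satisfy the last bound. Assigning one difference to each factor shows that all differences of $\chi$ of order $k\in\{1,2,3\}$ are bounded by $\kappa^k$, uniformly in $\mathcal A$.

\emph{Step 4: replacing one group at a time.} We use Lindeberg's method. For $x,z\in\mathbb Z^J$,
\begin{equation}\label{eq:taylor}
 \chi(x+z)=\chi(x)+\sum_jz_j\nabla_j\chi(x)+\frac12\sum_{j,k}(z_jz_k-z_j1_{\{j=k\}})\nabla_j\nabla_k\chi(x)+\mathcal R(z),
\end{equation}
with $|\mathcal R(z)|\le\kappa^3\|z\|^3$. Indeed, $\mathcal R$ and its first and second differences vanish at $z=0$, and its third differences are bounded by $\kappa^3$. Summing three times along shortest lattice paths gives the bound.

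Let $x_g$ be the coordinatewise integer part of $\E X_g$. Put $z=X_g-x_g$ and $z'=X_g'-x_g$. Then $\|\E z\|\le J$, $\|\E z-\E z'\|\le\alpha_1$, and
$$\|\E zz^\top-\E z'z'^\top\|\le\alpha_2+\alpha_1(2J+\alpha_1).$$
Apply \eqref{eq:taylor} to $z$ and to $z'$ at the point $x=x_g+\sum_{i<g}X_i'+\sum_{i>g}X_i$, which is independent of both. Take expectations, use \eqref{eq:third}, and sum over $g$. The difference between $\E\chi(\sum_gX_g)$ and $\E\chi(\sum_gX_g')$ is at most
$$CG\bigl\{\kappa\alpha_1+\kappa^2(\alpha_2+J\alpha_1+\alpha_1^2)+\kappa^3(J^3W^{3/2}+\alpha_1^3)\bigr\}.$$
By \eqref{eq:F2} with $v=1$ and $v=2$,
\begin{align*}
 G\kappa\alpha_1&\le n^{(\sigma-b)/2+o(1)}+n^{-\sigma/4+o(1)},\\
 G\kappa^2\alpha_2&\le n^{-b/4+o(1)}+n^{-3\sigma/4+o(1)},\\
 G\kappa^3J^3W^{3/2}&\le n^{-\sigma/8+o(1)}.
\end{align*}
All three tend to zero, since $b>\sigma$. The remaining terms are $o(G\kappa\alpha_1)$, because $\kappa J\to0$ and $\kappa\alpha_1\to0$. The bound is uniform in $\mathcal A$, so the total variation distance between the profiles tends to zero.
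\end{proof}

\subsection{Proof of Theorems \ref{thm:profile} and \ref{thm:random} and of Corollary \ref{cor:conf}}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:profile}]
Fix $b<\sigma$ and $\epsilon>0$, and consider the event $\{\widehat M_n>(1+\epsilon)m_n+n^\sigma\}$. Condition on the weights and apply Proposition~\ref{prop:lower}. The probability of this event tends to zero uniformly over the priors $Q$ in \eqref{eq:D}. Under $P$, Fatou's lemma shows that its lower limit is at least $\Prob\{c_\sigma(b)Z>(1+\epsilon)t\}$. Independent randomization does not change total variation distance. Letting $b\uparrow\sigma$ and $\epsilon\downarrow0$ gives the lower bound.

For the upper bound, fix $b>\sigma$ and draw the weights $w$ of $P$. Give $Q_n$ the weights $w^{(n)}$ of Proposition~\ref{prop:upper} if $M(w^{(n)})\le m_n$, and a single atom otherwise. By convexity,
$$D_n(m_n)\le\E\,d_n(w,w^{(n)})+\Prob\{M(w^{(n)})>m_n\}.$$
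The first term tends to zero by bounded convergence. The upper limit of the second is at most $\Prob\{c_\sigma(b)Z\ge t\}$. Let $b\downarrow\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:random}]
(a) Choose $b<\sigma$ with $(b/\sigma)^\sigma>1-\epsilon$. By Proposition~\ref{prop:lower}(b) and \eqref{eq:Mlim}, the event
$$\{\widehat M_n\ge(1-\epsilon)M_n^\star,\ \ n^\sigma\le\epsilon M_n^\star\}$$
has probability tending to one under $P$. It depends only on the partition and the independent randomization, so the same holds under $Q_n$. Proposition~\ref{prop:lower}(a) then gives $(1+\epsilon)M\ge(1-2\epsilon)M_n^\star$ with probability tending to one. As $\epsilon$ is arbitrary, (a) follows.

(b) For $b>\sigma$, let $Q_n^b$ have the random weights $w^{(n)}$. As above, $d_n(P,Q_n^b)\to0$. Given $w$, we have $d_n(w,w^{(n)})\to0$, so $K_n/n^\sigma\to Z$ in probability also for samples from $w^{(n)}$. Hence $M/M_n^\star\to(b/\sigma)^\sigma$ in probability under $Q_n^b$. Take $Q_n=Q_n^{b_n}$, with $b_n\downarrow\sigma$ sufficiently slowly.
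\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:conf}]
Choose $b>\sigma$ with $(b/\sigma)^\sigma<1+\epsilon$. By Proposition~\ref{prop:upper},
$$\Prob_w\{B_n>M(w^{(n)})\}\le\Prob_{w^{(n)}}\{B_n>M(w^{(n)})\}+o(1)\le\alpha+o(1).$$
Together with \eqref{eq:Mlim}, this proves the first claim. For the second, take $B_n=(\widehat M_n-n^\sigma)/(1+\epsilon')$ in Proposition~\ref{prop:lower}, with $b<\sigma$ and $\epsilon'>0$ such that $(b/\sigma)^\sigma/(1+\epsilon')>1-\epsilon$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:finite} and \ref{thm:iid}}\label{app:ifpp}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
By the marking theorem, a Poisson process of jumps with intensity $\nu$ has a profile $\Phi$ with independent Poisson coordinates of means $\lambda_j=\int\pi_j(us)\nu(ds)$. For the intensity $\tilde\nu$, the profile $\tilde\Phi$ has means $\tilde\lambda_j=\lambda_j-\Delta_j(u)$. Coupling each coordinate gives
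$$\TV\{\LL(\Phi),\LL(\tilde\Phi)\}\le\sum_j|\Delta_j(u)| .$$
Apply Lemma~\ref{lem:couple} and Proposition~\ref{prop:err}. When the second process is empty, use an independent copy conditioned to be non-empty. The resulting prior is $Q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iid}]
Fix $b>0$ with $\beta c_\sigma(b)<t$, fix $0<v<b/\sigma$, and put $u=vn$. For the value of $N$ in \eqref{eq:par}, Proposition~\ref{prop:mass}(c) and \eqref{eq:F1} give $\Lambda\sim\beta c_\sigma(b)(nL)^\sigma$, which is eventually below $m_n$. The value of $N$ used in \eqref{eq:h} is therefore at least as large. Since $E_N$ decreases in $N$, Proposition~\ref{prop:err} and \eqref{eq:F2} give
$$\sum_j|\Delta_j(u)|\le n^{\sigma-b/(2v)+o(1)}.$$
The Hellinger affinity of the laws of $\Phi$ and $\tilde\Phi$ is $\exp\{-\frac12\sum_j(\lambda_j^{1/2}-\tilde\lambda_j^{1/2})^2\}$. Consequently
$$\TV\{\LL(\Phi),\LL(\tilde\Phi)\}^2\le\sum_j(\lambda_j^{1/2}-\tilde\lambda_j^{1/2})^2\le\sum_{j\le J}\frac{\Delta_j(u)^2}{\lambda_j}+\sum_{j>J}|\Delta_j(u)| .$$
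By \eqref{eq:F4}, $\min_{j\le J}\lambda_j\ge n^{\sigma-o(1)}$. The first sum on the right is thus at most $n^{\sigma-b/v+o(1)}$, which tends to zero. The second tends to zero by \eqref{eq:F3}.

Now consider a Poisson process with intensity $m_nh_{n,m_n}$. Its additional jumps of size $n^{-3}$ have total expected count at most $m_nun^{-3}=o(1)$, so they change the law of the profile by $o(1)$.

It remains to replace its $\mathrm{Poisson}(m_n)$ number of jumps by exactly $m_n$. Each jump has a positive count with probability
$$p_n=\int(1-\e^{-us})\,h_{n,m_n}(ds)\le\frac{\sum_j\tilde\lambda_j+o(1)}{m_n}=O(L^{-\sigma}).$$
The number of positive counts is $\mathrm{Poisson}(m_np_n)$ in one case and $\mathrm{Binomial}(m_n,p_n)$ in the other. These laws are within $p_n$ in total variation \citep{BH}. Given their number, the positive counts are independent, with the same law in both cases. So this replacement also costs $o(1)$.

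Lemma~\ref{lem:couple} and $\Gamma_n/n\to1$ now give
$$\limsup_nd_n(P,Q_n)\le\Prob(vT\le1)=\Prob(c_\sigma Z\ge\beta c_\sigma v^\sigma).$$
The admissible $b$ and $v$ allow $\beta c_\sigma v^\sigma$ to approach $t$ from below. Since $Z$ has no atoms, the upper limit is at most $\Prob(c_\sigma Z>t)$. The reverse inequality follows from $d_n(P,Q_n)\ge D_n(m_n)$ and Theorem~\ref{thm:profile}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:trunc}}\label{app:trunc}

\begin{proof}
Condition on the ranked weights $w$, and use a Poisson subsample with mean $u=n-n^{2/3}$, as in Appendix~\ref{app:lower}. The statistic $V=\sigma\sum_j\Phi_j-\Phi_1$ has mean $\sum_i\varphi(uw_i)$, where $\varphi(x)=\sigma(1-\e^{-x})-x\e^{-x}$. Its variance is $O(n^\sigma)$. Since $\int_0^\infty\varphi'(x)x^{-\sigma}dx=0$, Definition~\ref{def:reg} gives
\begin{equation}\label{eq:V}
 \sum_i\varphi(uw_i)=\int_0^\infty\varphi'(x)\,\#\{i:w_i>x/u\}\,dx=O(u^{\sigma-\delta}).
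\end{equation}

After truncation the counts have means $u'w_i$ for $i\le m_n$. Here $u'=u/(1-r_n)$ and $r_n=\sum_{i>m_n}w_i\asymp m_n^{1-1/\sigma}$. We have $u'w_{m_n+1}\to0$, and $\varphi(x)\sim-(1-\sigma)x$ as $x\to0$. By \eqref{eq:V} at $u'$, the mean of $V$ becomes
$$O(n^{\sigma-\delta})+\{1-\sigma+o(1)\}\,nr_n,\qquad nr_n\ge C^{-1}n^\sigma L^{A-A/\sigma}.$$
The variance is still $O(n^\sigma)$. The event $\{V>n^\sigma L^{-A/\sigma}\}$ therefore has probability tending to zero under $w$, and to one after truncation. Average over $w$.
\end{proof}

\end{document}
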